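# ALL OR NOTHING FROM A GAUSSIAN TEACHER: THE WORTH OF SYNTHETIC DATA UNDER RANDOM FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student is known to improve slightly on a $d$-dimensional Gaussian maximum likelihood teacher, trained on $N_0$ real samples, once it has about $N_0^2/d$ synthetic samples. We ask when a student can learn something that its teacher cannot represent at all. In our model the teacher sees objects only through independent random feature vectors. The student knows the feature table and has unlimited computation. For every teacher whose output has finite mutual information with its training features, we construct a set of *exposed* training examples at each information level. A student that knows the teacher's algorithm and the feature law can extract these examples. Conversely, they account for all the dependence between the synthetic data and the feature table. For nearly uniform data distributions, these two statements hold at levels only $O(\ln N_0)$ apart.

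We then locate the transition for the Gaussian teacher with Gaussian features. Suppose that $d\to\infty$, that both sample sizes grow faster than $d$, and that the data are nearly uniform with entropy $H\gg\ln N_0$. Up to a factor $1+o(1)$ in $H$, the critical number of synthetic samples is

$$N^*=N_0\Big(e^{4N_0H/(d(d+1))}-1\Big).$$

Below it, no student learns anything beyond what the Gaussian model provides. Above it, a student recovers almost the whole training set and can learn concepts on which the teacher is at chance. The threshold can be far smaller than $N_0$. It also governs arbitrarily long chains of Gaussian students, through their harmonic budget.

## 1 INTRODUCTION

Synthetic data are usually expected to carry what the generating model has learned, and little else. Repeated training on them degrades a model (Shumailov et al., 2024). Yet students sometimes surpass their teachers (Burns et al., 2024), and they acquire information that the transferred data do not appear to contain (Behrens & Zdeborová, 2025; Cloud et al., 2025).

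Anonymous (2026) analyzed one such gain exactly. A teacher fits a Gaussian covariance by maximum likelihood (MLE), and a student rescales the MLE computed from $N_1$ synthetic samples. The student wins in Kullback–Leibler (KL) divergence once $N_1$ exceeds roughly $N_0^2/d$. For $N_0\gg d$, the gain is a vanishing fraction of the teacher's error. That analysis leaves open what a more expressive student can do, and how far its Gaussian description extends to other data.

We study these questions for a finite population of objects, such as documents or images. The teacher sees an object $w$ through a random feature vector $\phi(w)$ and generates synthetic data $Y$. The student observes $Y$ and the table $\phi$, and it may use any hypothesis class on the objects themselves.

> **Research Question.** How many synthetic samples does a student need to learn structure that is invisible in its teacher's features, and how much real data are those samples worth?

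All of our results concern this random-feature model.

1. **The Worth of Synthetic Data.** For any teacher with finite mutual information, we bound the student's power from both sides by the teacher's output together with a set of real training examples. The bounds are non-asymptotic and cover every bounded loss (Theorem 1).
2. **An All-or-Nothing Threshold.** For the Gaussian MLE teacher with Gaussian features, $N_0,N_1\gg d\gg1$ and $H\gg\ln N_0$, that set jumps from empty to almost the whole training set. For nearly uniform data, the jump occurs at $N^*$ (Theorem 2).
3. **No Gradual Forgetting.** In the same limit, a chain of rescaled MLE students has the same threshold, with $N_1$ replaced by $(\sum_l 1/N_l)^{-1}$ (Theorem 3).
4. **Weak-to-Strong Generalization.** For a hidden concept of VC dimension $o(N_0)$, the best student's error falls from $1/2$ to $0$ at this threshold, while the teacher remains at chance (Corollary 2).

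**Relation to prior work.** Presampling lemmas (Unruh, 2007; Coretti et al., 2018) and density-restoring partitions (Göös et al., 2017) replace limited information about a random table by a few fixed entries. They give upper bounds, and the fixed entries need not be recoverable. Our exposed set is both sufficient and recoverable.

The recovery half of Theorem 2 is closest to activity detection with many antennas. In our notation, Fengler et al. (2021) obtain exact recovery in a complex, noisy model when $N_0\lesssim d^2/H^2$ and $N_1\gtrsim H^3N_0^2/d^2$. Gao et al. (2023) give related scaling laws. For almost exact recovery we obtain the sharp constant, the exponential regime, and a converse in total variation.

**Outline.** § 2 gives the general theorem and the Gaussian transition. § 3 treats chains, and § 4 concludes. Further related work and all proofs are in the appendix.

## 2 PHASE TRANSITION FOR A STRONG STUDENT

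> **Assumption 1** (Random features). *The set of objects $\mathcal W$ is finite. The features $\phi(w)\sim\mu_w$ are independent and take values in a standard Borel space. The true distribution $p$ on $\mathcal W$ does not depend on $\phi$, and $\max_wp(w)\le e^{-H}$. The feature law is $\mu:=\sum_wp(w)\mu_w$.*

The laws $\mu_w$ may differ, so the features may be informative about the objects. Our recovery statements also use a number $M$ such that $\sum_w\mu_w\le M\mu$. Necessarily $M\ge e^H$, and if all $\mu_w$ coincide we may take $M=|\mathcal W|$. We call the data *nearly uniform* if $\ln M=H+O(\ln N_0)$.

The real data are i.i.d. objects $W_1,\dots,W_{N_0}\sim p$, and the teacher receives $X_i=\phi(W_i)$. For comparison, the *idealized pipeline* draws each $X_i\sim\mu_{W_i}$ afresh, without a table. Its training features are i.i.d. from $\mu$.

> **Hypothesis 1** (General teacher). *The synthetic data are $Y\sim K(\cdot\mid X)$ for a Markov kernel $K$ that does not depend on $\phi$ and ignores the order of the examples. In the idealized pipeline, $\mathcal I:=I(X;Y)<\infty$.*

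The kernel includes both training and sampling. Order invariance costs nothing, since shuffling the training set does not change the law of $(\phi,Y)$.

Let $P$ be the idealized law of $(X,Y)$, and let $Q=\mu^{N_0}\otimes P_Y$. For $S\subseteq[N_0]$, write $X_S=(X_i)_{i\in S}$.

> **Definition 1** (Exposed examples). *A bet is a family of measurable functions $f_S(x_S,y)\ge0$, $S\subseteq[N_0]$, with $\sum_S\mathbb E_Qf_S\le1$. For a level $h\ge0$, let*
> $$Z_h(f):=\sum_Se^{-h|S|}f_S(X_S,Y).\tag{1}$$
> *Fix a permutation-symmetric bet that maximizes $\mathbb E_P\ln Z_h(f)$. Given $(X,Y)$, the exposed set $\mathbf S_h$ equals $S$ with probability $e^{-h|S|}f_S/Z_h(f)$. The exposed data in the idealized pipeline are*
> $$\mathcal D_h:=\big(Y,\{(W_i,X_i):i\in\mathbf S_h\}\big).$$

One may picture a gambler who sees $Y$, bets on the features of some training examples, and pays $h$ nats for each example named. Lemma 1 shows that an optimal bet exists.

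### 2.1 What synthetic data are worth

**Theorem 1.** *Under Assumption 1 and Hypothesis 1, let $\eta\in(0,1)$ and set*

$$h_-:=H-2\ln(N_0/\eta),\qquad h_+:=\ln M+\ln(N_0/\eta).$$

*Suppose $h_-\ge0$. Then:*

1. ***Exposed examples can be extracted.*** *A randomized map that depends only on $(\mu,K,h_+)$ turns $(\phi,Y)$ into $\mathcal D_{h_+}$, up to total variation $3\eta$. With probability at least $1-3\eta$, every object it outputs is a training object.*
2. ***Nothing else is transmitted.*** *Given $\mathcal D_{h_-}$, draw a fresh feature table and overwrite its entries at the exposed objects by their exposed features. This table and $Y$ have the joint law of $(\phi,Y)$, up to total variation $3\eta$.*

Say that two objects have the same *type* if they have the same law $\mu_w$. Call a class $\mathcal P$ of true distributions *hidden* if its members induce the same distribution on types. They then differ only in ways that the feature laws do not reflect.

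A *real sample of level $h$* is drawn in two steps. First draw the types of the exposed examples, whose law is common to $\mathcal P$. Then, for each of these types, draw an independent object from $p(\cdot\mid\text{type})$. If there is only one type, this is an i.i.d. sample from $p$ of random size $|\mathbf S_h|$.

**Corollary 1** (Exchange rate). *Let $\mathcal P$ be a hidden class whose members satisfy the assumptions of Theorem 1, and consider any loss with values in $[0,1]$. Uniformly over $p\in\mathcal P$:*

1. *every student is matched, to within $3\eta$ in risk, by a learner given a real sample of level $h_-$;*
2. *every learner given a real sample of level $h_+$ is matched, to within $3\eta$ in risk, by a student.*

**Remarks.** Theorem 1 identifies two routes from real data to the student. One is the output of the idealized pipeline, which depends on $p$ only through $\mu$. The other is the recovery of individual training examples. A student cannot learn hidden structure by pooling faint traces of many unexposed examples. The two bounds evaluate the same construction at levels that differ by $\ln M-H+3\ln(N_0/\eta)$. The proofs are in § B.

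### 2.2 The two phases of a Gaussian teacher

> **Hypothesis 2** (Gaussian teacher). *The feature law is $\mu=\mathcal N(0,\Sigma_*)$ with $\Sigma_*\in\mathbb S^d_{++}$. The teacher computes $\Sigma_0=XX^\top/N_0$, and $Y$ consists of $N_1$ i.i.d. draws from $\mathcal N(0,\Sigma_0)$.*

The idealized pipeline is now the one studied by Anonymous (2026). Let $k=d(d+1)/2$ be the number of parameters, and define

$$N^*(h):=N_0\big(e^{2N_0h/k}-1\big).\tag{2}$$

**Theorem 2.** *Under Assumption 1 and Hypothesis 2, suppose that $d$, $N_0/d$, $N_1/d$ and $H/\ln N_0$ all tend to infinity. Fix $\varepsilon\in(0,1)$.*

1. ***Nothing.*** *If $N_1\le N^*((1-\varepsilon)H)$, then $(\phi,Y)$ is within total variation $o(1)$ of a pair of independent variables, in which $Y$ comes from a teacher trained on i.i.d. $\mathcal N(0,\Sigma_*)$ data.*
2. ***All.*** *If $N_1\ge N^*((1+\varepsilon)\ln M)$, a student that knows $\Sigma_*$ and $N_0$ can output $(1-o(1))N_0$ training objects, and no other object, with probability $1-o(1)$.*
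3. ***One pass in the quadratic regime.*** *In item 2, suppose also that $N_1=o(N_0)$. Whiten by $\Sigma_*$, and let $\Xi$ be the empirical second moment of the synthetic samples minus $I$. Then it suffices to output every $w$ with*

$$\phi(w)^\top\Xi\,\phi(w)-\operatorname{tr}\Xi\ \ge\ (1-\varepsilon/5)\,\frac{2k}{N_0}.\tag{3}$$

**Remarks.** For nearly uniform data the two conditions match, up to the factors $1\pm\varepsilon$. Theorem 2 then gives the range of Gaussian universality in this model. Below the threshold, every event involving the student's observations has asymptotically its idealized probability. Above it, the student has almost all of the real data.

When $N_0H\ll d^2$, the threshold is a second quadratic law:

$$N^*(H)\sim 4HN_0^2/d^2.$$

For example, take $N_0=d^{1.6}$ and $H=\ln^2d$. Recovery needs about $4d^{1.2}\ln^2d$ synthetic samples. This is fewer than the teacher's real samples, and far fewer than the $d^{2.2}$ needed for a gain by rescaling. When $N_0H\gg d^2$, the threshold grows exponentially. The proof is in § C.

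**Implications for weak-to-strong generalization.** Let the objects be labelled inputs $(u,y)\in\mathcal U\times\{0,1\}$, each with feature law $\mathcal N(0,\Sigma_*)$, and let $H=\ln|\mathcal U|$. Draw a concept $\psi:\mathcal U\to\{0,1\}$ from a known prior, independently of $\phi$. Assume that each $\psi(u)$ is a fair bit and that the prior is supported on a class of VC dimension $o(N_0)$. Let $p$ be uniform on the graph of $\psi$. The teacher predicts a label by normalizing its density over $\phi(u,0)$ and $\phi(u,1)$.

**Corollary 2.** *In the limit of Theorem 2, the following hold in expectation on a fresh uniform input.*

1. *The teacher has error at least $1/2-o(1)$ and log-loss at least $\ln2-o(1)$.*
2. *If $N_1\le N^*((1-\varepsilon)H)$, the same is true of every student.*
3. *If $N_1\ge N^*((1+\varepsilon)H)$, some student has error and log-loss $o(1)$.*

Here the log-loss is the KL divergence from the true label distribution. The best achievable KL divergence therefore jumps at the threshold.

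## 3 NO GRADUAL FORGETTING

Suppose the data pass through a chain before reaching the strong student. For $l=1,\dots,L$, generation $l$ draws $N_l$ samples from $\mathcal N(0,\beta_{l-1}\Sigma_{l-1})$ and forms their second moment $\Sigma_l$. The factors $\beta_l>0$ are known constants. The student's data $Y$ are the last batch, divided by $(\beta_0\cdots\beta_{L-1})^{1/2}$.

**Theorem 3.** *Let $N:=\big(\sum_{l=1}^L1/N_l\big)^{-1}$, where $L$ may grow arbitrarily with $d$. Theorem 2 and Corollary 2 hold for the chain with $N$ in place of $N_1$, including in the assumption $N/d\to\infty$.*

**Remarks.** Suppose each generation draws $m$ samples and $m/L\gg d$. The concept of Corollary 2 stays fully learnable while $L\le m/N^*((1+\varepsilon)H)$, and it is lost once $L\ge m/N^*((1-\varepsilon)H)$. Rescaling cannot delay this loss. It occurs while the normalized covariance is still within $o(1)$ of $\Sigma_*$ in relative operator norm (Lemma 2).

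An exponential cost is not specific to Gaussian teachers.

**Proposition 1.** *Suppose a teacher draws $N_1$ i.i.d. samples from $q_\theta$, where its parameter lies in a Euclidean ball of radius $r$ in $\mathbb R^k$ and $\mathsf{KL}(q_\theta\|q_{\theta'})\le\|\theta-\theta'\|^2$. Let $Y$ be the output of any chain that starts from these samples and does not use $\phi$. Then for every $h>0$,*

$$\mathbb E|\mathbf S_h|\le\frac kh\Big[1+\ln\big(1+2r\sqrt{N_1/k}\big)\Big].$$

## 4 CONCLUSIONS

Under random features, synthetic data convey the output of the idealized pipeline and a set of exposed real examples. For the Gaussian MLE teacher with sample sizes much larger than $d$, this set changes abruptly from empty to almost complete, at the same harmonic budget for every chain length.

Three limitations remain. The features must be independent across objects. Our students are expensive, since even rule (3) visits a population that is superpolynomial in $N_0$. Finally, we have not located the transition when a sample size is proportional to $d$, although Theorem 1 applies there.

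## A RELATED WORKS

**Information in synthetic data.** Dale et al. (2026) explain why synthetic augmentation adds no information to the real sample. Pierquin et al. (2026) bound the privacy loss of synthetic releases. Behrens & Zdeborová (2025) find thresholds at which soft labels transmit memorized labels. The word "exposure" comes from Carlini et al. (2019), who use it for a rank statistic of a single secret. Rule (3) is a quadratic version of the tracing score of Dwork et al. (2015).

**Phase transitions.** All-or-nothing behavior is known in sparse regression (Reeves et al., 2019) and for planted subgraphs (Mossel et al., 2023). Barbier et al. (2024) predict a related breakdown of Gaussian universality in matrix denoising.

**Techniques.** Lemma 1(a) is the optimality condition for log-optimal portfolios (Bell & Cover, 1988), and our existence argument follows the approach of Larsson et al. (2025). Lemma 1(b) is an analogue of the duality between fractional covers and spread measures (Talagrand, 2010). The simulation step is a soft-covering argument in the tradition of Wyner (1975).

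## B PROOF OF THEOREM 1

Throughout the appendix, $n=N_0$. Put $\Lambda=dP/dQ$, $\Lambda_S=\mathbb E_Q[\Lambda\mid X_S,Y]$ and $J(h)=\mathbb E|\mathbf S_h|$.

**Lemma 1.** *A symmetric optimal bet $f$ exists. With $Z=Z_h(f)$ and $\mathbf S=\mathbf S_h$, the following hold in the idealized pipeline.*

*(a) For every nonnegative family $(g_S)$, $\ \mathbb E_P[Z_h(g)/Z]\le\sum_S\mathbb E_Qg_S$.*

*(b) Given $(\mathbf S,X_{\mathbf S},Y)$, for every $T\subseteq\mathbf S^c$ the law of $X_T$ has density at most $e^{h|T|}$ with respect to $\mu^T$.*

*(c) $\mathbb P\big(\mathbf S\ne\emptyset,\ \ln\Lambda_{\mathbf S}\le|\mathbf S|(h-2\ln n)\big)\le e^{1/n}-1$.*

*(d) If $0\le a\le b$, then $aJ(a)+(b-a)J(b)\le\mathcal I$.*

*Proof.* **Existence.** Let $\Phi(h)=\sup_f\mathbb E_P\ln Z_h(f)$. The bet $f_\emptyset=1$ gives $\Phi(h)\ge0$. Every bet satisfies $\mathbb E_P[Z_h(f)/\Lambda]\le1$. Hence $\Phi(h)\le\mathcal I$, and the variables $\ln^+(Z_h(f)/\Lambda)$ are uniformly integrable.

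By Komlós (1967), an $L^1(Q)$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Apply this to a maximizing sequence of bets. The means are still maximizing, by concavity. Their limit is a bet by Fatou's lemma, and it is optimal by the uniform integrability above. Averaging over permutations makes it symmetric and preserves optimality.

**(a)** By homogeneity we may assume that $g$ is a bet. For $0<t\le1/2$, optimality gives
$$\mathbb E_P\big[t^{-1}\ln\big(1-t+tZ_h(g)/Z\big)\big]\le0.$$
The integrand is at least $-2$. Let $t\downarrow0$ and apply Fatou's lemma.

**(b)** Let $\nu=\Lambda/Z$, with $\nu=0$ where $\Lambda=0$, and let $\nu_S=\mathbb E_Q[\nu\mid X_S,Y]$. Applying (a) to families with one nonzero member gives $\nu_S\le e^{h|S|}$ almost everywhere. Moreover,
$$1=\mathbb E_P[Z/Z]=\sum_S\mathbb E_Q\big[f_Se^{-h|S|}\nu_S\big]\le\sum_S\mathbb E_Qf_S\le1.$$
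Therefore
$$\nu_S=e^{h|S|}\quad\text{almost everywhere on }\{f_S>0\}.\tag{4}$$

The joint density of $(\mathbf S=S,X,Y)$ with respect to $Q$ is $e^{-h|S|}f_S\nu$. By (4), the conditional density of $X_{S^c}$ is $e^{-h|S|}\nu$. Its marginal on $T$ is $e^{-h|S|}\nu_{S\cup T}\le e^{h|T|}$.

**(c)** We have $\mathbb E_P[\nu_S/\Lambda_S]\le\mathbb E_Q\nu_\emptyset\le1$. If $\mathbf S=S$ and the stated inequality holds, then (4) gives $\nu_S/\Lambda_S\ge n^{2|S|}$. Apply Markov's inequality and sum over $S\ne\emptyset$.

**(d)** Use the optimal bet of level $h$ at another level $h'$. Jensen's inequality gives
$$\Phi(h')\ge\Phi(h)+\mathbb E\ln\mathbb E\big[e^{(h-h')|\mathbf S_h|}\mid X,Y\big]\ge\Phi(h)+(h-h')J(h).$$
Apply this with $(h',h)=(0,a)$ and $(a,b)$, and use $0\le\Phi\le\mathcal I$. □

*Proof of Theorem 1.* Run the idealized pipeline. Independently draw a fresh table, and overwrite its entry at each $W_i$ by $X_i$. Let $\Omega$ be the event that the $W_i$ are distinct. Restricted to $\Omega$, the resulting triple $(W,\phi,Y)$ has exactly the law of the actual model. Since $h_-\ge0$,
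$$\mathbb P(\Omega^c)\le\tbinom n2e^{-H}\le\eta^2/2.$$

**Step 1 (extraction).** Let $h=h_+$. By symmetry we may write $f_S=f_{|S|}$. Give each $U\subseteq\mathcal W$ with $|U|\le n$ the weight $e^{-h|U|}f_{|U|}(\phi(U),Y)$. Sample $U$ in proportion to its weight, and output it with its features and $Y$. If the weights cannot be normalized, take $U=\emptyset$.

On $\Omega$, the subsets of the training set have total weight $Z$, and their relative weights are those of $\mathbf S_h$. Let $Z'$ be the total weight of all other sets. Such a set consists of some $W_S$ and $t\ge1$ objects outside the training set. The features of the latter are independent of $(X,Y)$ given $W$. Since $\sum_w\mu_w\le M\mu$, we get $\mathbb E[Z'\mid W,X,Y]\le Z_h(g)$ on $\Omega$, where
$$g_S(x_S,y)=\sum_{t=1}^{n-|S|}\frac{(Me^{-h})^t}{t!}\int f_{|S|+t}(x_S,x',y)\,\mu^t(dx').$$
Using $\binom nj\le n^t\binom n{j+t}$ for $j+t\le n$,
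$$\sum_S\mathbb E_Qg_S\le\sum_{t\ge1}\frac{(nMe^{-h})^t}{t!}=e^\eta-1.$$

By Lemma 1(a), $\mathbb E[1_\Omega Z'/Z]\le e^\eta-1$. So $U$ can be coupled to equal $\{W_i:i\in\mathbf S_h\}$, except with probability at most $e^\eta-1+\eta^2/2\le3\eta$.

**Step 2 (simulation).** Let $h=h_-$, and condition on $\mathcal G=(\mathbf S,X_{\mathbf S},W_{\mathbf S},Y)$. Given $X$, the $W_i$ are independent of each other and of $(Y,\mathbf S)$, and the law of $W_i$ depends only on $X_i$. Hence the unexposed pairs have conditional law
$$g(x)\prod_{i\notin\mathbf S}p(w_i)\,\mu_{w_i}(dx_i),$$
where $g$ is the density from Lemma 1(b). Write $g_T$ for its marginal on $T$.

Restricted to $\Omega$, the conditional law of the table has the following density with respect to the law of the simulated table:
$$\varrho(\phi)=\sum_w\Big(\prod_{i\notin\mathbf S}p(w_i)\Big)\,g(\phi(w)).$$
The sum runs over injections $w:\mathbf S^c\to\mathcal W\setminus W_{\mathbf S}$. We set $\varrho=0$ if $W_{\mathbf S}$ contains a repetition. Expectations below are over $\mathcal G$ and the simulated table. In particular, $\mathbb E\varrho=\mathbb P(\Omega)$.

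Expand $\varrho^2$, and group the pairs $(w,w')$ by their coincidences. These are described by a bijection $\sigma:T\to T'$ with $w_i=w'_{\sigma(i)}$. Put $t=|T|$. Each shared object $v$ has weight $p(v)^2\le e^{-H}p(v)$. Write each expectation as an integral with one variable per distinct object, and then drop the distinctness constraints from the sum. Every variable now has law $\mu$, so the group contributes at most
$$e^{-Ht}\int g_T(x)\,g_{T'}(x\circ\sigma^{-1})\,\mu^T(dx)\le e^{(h-H)t}.$$

There are at most $n^{2t}/t!$ bijections of size $t$. Thus $\mathbb E\varrho^2\le\exp(n^2e^{h-H})=e^{\eta^2}$. The total variation distance is at most
$$\mathbb E(1-\varrho)_+\le\big(e^{\eta^2}-1+2\mathbb P(\Omega^c)\big)^{1/2}\le3\eta.\qquad\square$$

*Proof of Corollary 1.* In the idealized pipeline, the joint law of the types, $X$, $Y$ and $\mathbf S_h$ is the same for all $p\in\mathcal P$. Given these variables, the $W_i$ are independent draws from $p(\cdot\mid\text{type})$. So $\mathcal D_h$ and a real sample of level $h$ can be generated from each other without knowing $p$. Compose these maps with those of Theorem 1. □

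## C PROOF OF THEOREMS 2 AND 3

Theorem 2 is the case $L=1$, so we treat the chain. By a linear change of variables we may take $\Sigma_*=I$ and all $\beta_l=1$. The statistic $\Sigma_L$ is sufficient, so $\Lambda_S$ depends on $Y$ only through $\Sigma_L$, and $\mathcal I=I(\Sigma_0;\Sigma_L)$. Put
$$s=\frac Nn,\qquad h^*=\frac k{2n}\ln(1+s),\qquad\Delta_S=X_SX_S^\top-|S|I,\qquad R_l=\Sigma_0^{-1/2}\Sigma_l\Sigma_0^{-1/2}.$$
Then $N=N^*(h^*)$. The process $(R_l)$ is the chain started at $I$, and it is independent of $X$.

**Proposition 2.** *Suppose that $d$, $n/d$, $N/d$ and $h/\ln n$ tend to infinity, and fix $\varepsilon>0$.*

*(i) If $h\le(1-\varepsilon)h^*$, then $J(h)/n\to1$.*

*(ii) If $h\ge(1+\varepsilon)h^*$, then $\mathbb P(\mathbf S_h=\emptyset)\to1$.*

We prove this in the idealized pipeline. We identify symmetric matrices with $\mathbb R^k$ through the Frobenius norm $\|\cdot\|$. We write $\operatorname{ent}$ for differential entropy, "w.h.p." for probability $1-o(1)$, and $c,C$ for absolute constants.

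### C.1 Preliminary estimates

Besides Gaussian concentration, we use two published inequalities.

- **Efroimovich's inequality** (see Aras et al., 2019). Let $\theta\in\mathbb R^k$ have a density with total Fisher information $\mathsf F_0$. Let $Y$ come from a regular family whose Fisher information matrix has expected trace $\mathsf F_1$. Then $\operatorname{ent}(\theta\mid Y)\ge\frac k2\ln\frac{2\pi ek}{\mathsf F_0+\mathsf F_1}$. With no observation, this is Stam's inequality.
- **Concentration of information** (Fradelizi et al., 2016). If $A$ has a log-concave density $q$ on $\mathbb R^k$, then $\mathbb P(\ln q(A)\ge-\operatorname{ent}(q)+t)\le e^{-t^2/(2k)}$.

Let $q_j$ be the Wishart density with $j$ degrees of freedom and identity scale. For $j\ge d+6$ it is log-concave, and its square root, extended by zero, is continuously differentiable. Its score is $\frac12((j-d-1)A^{-1}-I)$. The standard moments
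$$\mathbb EA^{-1}=\frac{I}{j-d-1},\qquad\mathbb E\operatorname{tr}A^{-2}=\frac{d(j-1)}{(j-d)(j-d-1)(j-d-3)}$$
bound its Fisher information, and Stam's inequality then bounds its entropy:
$$\mathsf F(q_j)\le\frac k{2(j-d-3)},\qquad\operatorname{ent}(q_j)\ge\frac k2\ln\big(4\pi e(j-d-3)\big).\tag{5}$$

**Lemma 2** (The chain). *Uniformly over $l$ and symmetric matrices $B$:*

*(a) $\max_l\|R_l-I\|_{\rm op}=o(1)$ w.h.p.*

*(b) $\mathbb ER_L=I$ and $\operatorname{Var}\langle B,R_L\rangle=(2+o(1))\|B\|^2/N$.*

*(c) $\|R_L-I\|^2\le(1+o(1))\,2k/N$ w.h.p.*

*(d) $\mathbb E\operatorname{tr}(R_l^{-1}BR_lB)\le(1+o(1))\|B\|^2$.*

*The same statements apply to $\Sigma_0$, viewed as a chain with one step of size $n$.*

*Proof.* **(a)** For a unit vector $v$, the martingale $v^\top R_lv$ is a product of independent variables $\chi^2_{N_m}/N_m$. For $1\le|a|\le N/4$, the $a$-th moment of each factor is at most $e^{Ca^2/N_m}$. For small fixed $\rho$, Doob's inequality gives
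$$\mathbb P\big(\max_l|\ln v^\top R_lv|>\rho\big)\le2e^{-c\rho^2N}.$$
Take a union bound over a $1/4$-net of size $9^d$.

**(b)** By Wick's formula and induction,
$$\mathbb E\,(R_L)_{ab}(R_L)_{a'b'}=u\,\delta_{ab}\delta_{a'b'}+v\,(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}),$$
where $u+2v=\prod_l(1+2/N_l)$ and $u-v=\prod_l(1-1/N_l)$. Thus $v=1/N+O(N^{-2})$ and $u=1+O(N^{-2})$. The variance is $2v\|B\|^2+(u-1)(\operatorname{tr}B)^2$, and $(\operatorname{tr}B)^2\le d\|B\|^2$.

**(c)** Realize the chain as $R_l=A_lA_l^\top$, where $A_l=C_1\cdots C_l$ and $C_l=(G_lG_l^\top/N_l)^{1/2}$ for independent standard Gaussian $d\times N_l$ matrices $G_l$. For two realizations,
$$A_L-A'_L=\sum_lA_{l-1}(C_l-C'_l)(A'_l)^{-1}A'_L.$$
The inequality of Araki & Yamagami (1981) gives $\|C_l-C'_l\|\le\sqrt{2/N_l}\,\|G_l-G'_l\|$.

By Cauchy–Schwarz, $\|R_L-I\|$ is therefore $C/\sqrt N$-Lipschitz on the set where $\frac12I\preceq R_l\preceq2I$ for all $l$. By (a), Lipschitz extension and Gaussian concentration, it lies within $O_P(N^{-1/2})$ of a constant. By (b), its mean square is $(1+o(1))2k/N$. Since $k\to\infty$, the claim follows.

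**(d)** This quadratic form in $B$ is nonnegative and orthogonally invariant. It equals $\|B\|^2$ on multiples of $I$. On the orthogonal complement, the traceless matrices, it is a multiple of $\|B\|^2$. It therefore suffices to show that its trace, $\frac12(d+\mathbb E\operatorname{tr}R_l\operatorname{tr}R_l^{-1})$, is at most $(1+o(1))k$.

A diagonal entry of $R_l$ is a product of independent variables $\chi^2_{N_m}/N_m$. A diagonal entry of $R_l^{-1}$ is a product of independent variables $N_m/\chi^2_{N_m-d+1}$. Both have second moment $e^{O(d/N)}$, so Cauchy–Schwarz finishes the proof. □

**Lemma 3** (Subsets). *Fix $\delta\in(0,1)$. W.h.p., for all $S$ simultaneously, with $j=|S|$,*
$$\|\Delta_S\|\le\sqrt{2kj}+8\sqrt{nj\ln n},\tag{6}$$
*and $\|\Delta_S\|_{\rm op}\le C\delta\ln(e/\delta)\,n$ whenever $j\le\delta n$.*

*Proof.* Clip the singular values of $X_S$ at $2\sqrt n$. W.h.p. this changes no $X_S$. The clipped version of $\|\Delta_S\|$ is $4\sqrt n$-Lipschitz. It is no larger than the original, so its mean is at most $\sqrt{2kj}$. It violates (6) with probability at most $n^{-2j}$, and we sum over nonempty $S$.

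For the second claim, use $\mathbb P(\|X_S\|_{\rm op}>\sqrt d+\sqrt j+t)\le e^{-t^2/2}$ with $t^2=4\delta n\ln(e/\delta)$. There are at most $(e/\delta)^{\delta n}$ sets to consider. □

**Moving the start of the chain.** Let $\lambda_l=N/N_l$, so that $\sum_l\lambda_l=1$, and let $\omega_l=\sum_{m>l}\lambda_m$. Given a symmetric $B$, run a chain $\tilde R$ from $e^B$ and set $R_l=e^{-\omega_lB/2}\tilde R_le^{-\omega_lB/2}$. This path starts at $I$ and ends at $\tilde R_L$.

Let $\pi_B$ be its density with respect to the product of congruence-invariant measures on the positive cone. The Wishart density formula gives
$$\ln\pi_B=c(R)-\sum_l\frac{N_l}2\Big[\lambda_l\operatorname{tr}B+\operatorname{tr}\big(R_{l-1}^{-1}e^{-\lambda_lB/2}R_le^{-\lambda_lB/2}\big)\Big],$$
where $c(R)$ does not depend on $B$. With $\hat R_l=e^{-a\lambda_lB/2}R_le^{-a\lambda_lB/2}$, it follows that
$$-\frac{d^2}{da^2}\ln\pi_{aB}=\frac N8\sum_l\lambda_l\operatorname{tr}\Big[R_{l-1}^{-1}\big(B^2\hat R_l+2B\hat R_lB+\hat R_lB^2\big)\Big].\tag{7}$$

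**Lemma 4.** $\mathcal I\le(1+o(1))\,nh^*$. *In particular, Hypothesis 1 holds.*

*Proof.* At $a=0$, the martingale property and Lemma 2(d) bound the expectation of (7) by $(1+o(1))N\|B\|^2/2$. This is the Fisher information of the whole path, so it also bounds that of the endpoint.

A perturbation $\Gamma$ of $\Sigma_0$ corresponds to $B=\Sigma_0^{-1/2}\Gamma\Sigma_0^{-1/2}$. Summing over an orthonormal basis of perturbations gives
$$\mathsf F_1\le(1+o(1))\frac N4\,\mathbb E\big[(\operatorname{tr}\Sigma_0^{-1})^2+\operatorname{tr}\Sigma_0^{-2}\big]\le(1+o(1))\frac{Nk}2.$$

By (5), $\mathsf F_0\le kn^2/(2(n-d-3))$. Since $\mathbb E\|\Sigma_0-I\|^2=2k/n$, we also have $\operatorname{ent}(\Sigma_0)\le\frac k2\ln(4\pi e/n)$. Efroimovich's inequality yields
$$\mathcal I\le\frac k2\ln\Big(\frac n{n-d-3}+(1+o(1))s\Big).$$
Finally, $n/(n-d-3)=1+o(s)$, because $d=o(N)$. □

### C.2 Proof of Proposition 2(i)

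Here $h^*/\ln n\to\infty$. By passing to subsequences, we may assume that $s$ has a limit in $[0,\infty]$.

**Case $s\to0$.** Now $h^*\sim ks/(2n)$. Let $\Xi=\Sigma_L-I$ and $\xi(x)=x^\top\Xi x-\operatorname{tr}\Xi$. For a training example,
$$\xi(X_1)=\tfrac1n\|\Delta_{\{1\}}\|^2+\tfrac1n\langle\Delta_{\{1\}},\Delta_{\{2,\dots,n\}}\rangle+\langle\Delta_{\{1\}},\Sigma_L-\Sigma_0\rangle.$$
The first term is $(1+o_P(1))2k/n$. By Lemma 2(b), the other two are $O_P(\sqrt{k/N})$, which is $o_P(k/n)$ because $h^*\to\infty$. So for fixed $\gamma\in(0,1)$,
$$\xi(X_1)\ge(1-\gamma)2k/n\quad\text{w.h.p.}\tag{8}$$

By Lemma 2, w.h.p. $\|\Xi\|_{\rm op}=o(1)$ and $\|\Xi\|^2\le(1+o(1))2k/N$. This event depends only on $Y$. On it, a fresh $x\sim\mu$ satisfies $\ln\mathbb E_xe^{a\xi(x)}=(1+o(1))a^2\|\Xi\|^2$ for $0\le a\le1$. Chernoff's bound with $a=(1-\gamma)s/2$ gives
$$\mu\big\{\xi\ge(1-\gamma)2k/n\big\}\le\exp\big(-((1-\gamma)^2-o(1))h^*\big).\tag{9}$$

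Combining (8), (9) and Lemma 1(b),
$$\mathbb P(1\notin\mathbf S_h)\le o(1)+\exp\big(h-((1-\gamma)^2-o(1))h^*\big).$$
This tends to zero for small $\gamma$, and $J(h)=n\,\mathbb P(1\in\mathbf S_h)$ by symmetry.

**Case $\lim s>0$.** Fix $\delta>0$, and consider sets $T$ of size $j\ge\delta n$. Put $\sigma=js/n$ and $V=n(\Sigma_L-\Sigma_0)$. The matrix $O_T:=\Delta_T+V$ is a function of $(X_{T^c},Y)$. Let $\tau=\sigma/(1+\sigma)$ if $s$ stays bounded, and $\tau=1$ if $s\to\infty$. We claim that w.h.p., for all such $T$,
$$\|\Delta_T-\tau O_T\|^2=\|(1-\tau)\Delta_T-\tau V\|^2\le(1+o(1))\frac{2kj}{1+\sigma}.\tag{10}$$

Lemma 2 gives $\|V\|^2\le(1+o(1))2kj/\sigma$, which proves (10) when $s\to\infty$. When $s$ is bounded, $n\ln n=o(k)$, so (6) gives $\|\Delta_T\|^2\le(1+o(1))2kj$. Lemma 2(b) controls the cross term:
$$\max_T|\langle\Delta_T,V\rangle|\le\sum_i|\langle\Delta_{\{i\}},V\rangle|=O_P\big(n^2\sqrt{k/N}\big)=o_P(nk).$$
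Since $(1-\tau)^2+\tau^2/\sigma=1/(1+\sigma)$, (10) follows.

Concentration of information and a union bound over $2^n$ sets show that w.h.p., for all such $T$,
$$\ln q_j(X_TX_T^\top)\le-\operatorname{ent}(q_j)+\sqrt{2kn}.\tag{11}$$

Hold $(X_{T^c},Y)$, and hence $O_T$, fixed. Let $\mathcal A_T$ be the set of values $x_T$ whose centered Gram matrix lies in the ball around $\tau O_T$ specified by (10), and which satisfy (11). A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. With (5), this gives
$$\ln\mu^T(\mathcal A_T)\le-\frac k2\ln(1+\sigma)+o(k)+\sqrt{2kn}\le-(1-o(1))\,jh^*.$$
The last step uses $\ln(1+js/n)\ge\frac jn\ln(1+s)$, together with $k=O(nh^*)$ and $h^*\to\infty$.

W.h.p. $X_T\in\mathcal A_T$ for every $T$ with $|T|\ge\delta n$. Lemma 1(b), applied with $T=\mathbf S_h^c$, now gives
$$\mathbb P\big(|\mathbf S_h^c|\ge\delta n\big)\le o(1)+\max_{j\ge\delta n}e^{j(h-(1-o(1))h^*)}\to0.\qquad\square$$

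### C.3 Proof of Proposition 2(ii)

**Step 1 (large sets are not exposed).** By passing to subsequences, we may assume that either $h^*=O(\ln n)$ or $h^*/\ln n\to\infty$. In the first case, Lemmas 1(d) and 4 give $J(h)\le\mathcal I/h=o(n)$.

In the second case, apply Lemma 1(d) with $a=(1-\gamma)h^*$ and $b=h$. Part (i) and Lemma 4 give
$$\varepsilon h^*J(h)\le(\gamma+o(1))\,nh^*.$$
Since $\gamma>0$ is arbitrary, again $J(h)=o(n)$. So for each fixed $\delta>0$, $|\mathbf S_h|\le\delta n$ w.h.p.

**Step 2 (a change of measure for small sets).** Fix $S$ of size $j\in[1,\delta n]$. Put
$$\Delta=\Delta_S,\qquad G=X_{S^c}X_{S^c}^\top,\qquad t=\frac s{1+s}.$$
We absorb a fraction $t$ of $\Delta$ into the other training examples and the rest into the sampling noise. Define
$$\Sigma'=\frac{jI+G+t\Delta}n=\Sigma_0-\frac{(1-t)\Delta}n,\qquad B=\ln\big(\Sigma_0^{-1/2}\Sigma'\Sigma_0^{-1/2}\big).$$
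The matrix $\Sigma'$ is positive definite because $jI+t\Delta\succ0$. Let
$$\ell(a)=\ln q_{n-j}(G+at\Delta)+\ln\pi_{aB}(R).$$

For fixed $X_S$ and $a$, the function $e^{\ell(a)}$ is a sub-probability density in $(G,R)$, and $a=0$ gives the true density. Hence for fixed $\gamma\in(0,1)$,
$$\mathbb E\,e^{\ell(-\gamma)-\ell(0)}\le1.$$

Under $e^{\ell(1)}$, the matrix $\Sigma_L=\Sigma_0^{1/2}R_L\Sigma_0^{1/2}$ is the endpoint of a chain started at $(jI+G')/n$, where $G'=G+t\Delta$ has density at most $q_{n-j}$. Its law is thus dominated by a probability law that does not depend on $X_S$. Since $\Lambda_S$ integrates to one in $x_S$,
$$\mathbb E\big[\Lambda_S\,e^{\ell(1)-\ell(0)}\big]\le1.$$

By Markov's inequality and a union bound, w.h.p. all such $S$ satisfy
$$\ln\Lambda_S\le\ell(0)-\ell(1)+2j\ln n,\qquad\ell(-\gamma)-\ell(0)\le2j\ln n.\tag{12}$$

**Step 3 (small sets are not exposed).** Let $\rho=\delta\ln(e/\delta)$ be small. By Lemmas 2(a) and 3, the following hold w.h.p. for all these sets and all $|a|\le1$. The matrices $(G+at\Delta)/n$, $R_l$ and $\hat R_l$ are within $C\rho$ of $I$ in operator norm. Also, $\|B\|\le(1+C\rho)(1-t)\|\Delta\|/n$.

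The first term of $\ell$ contributes $\frac{n-j-d-1}2t^2\operatorname{tr}[((G+at\Delta)^{-1}\Delta)^2]$ to $-\ell''(a)$. Adding (7),
$$-\ell''(a)\le(1+C\rho)\frac{t^2+s(1-t)^2}{2n}\|\Delta\|^2=(1+C\rho)\frac{t\|\Delta\|^2}{2n}=:\kappa.$$

So $\ell(a)+\kappa a^2/2$ is convex on $[-1,1]$. Comparing its values at $-\gamma$, $0$ and $1$ gives
$$\ell(0)-\ell(1)\le\frac{\ell(-\gamma)-\ell(0)}\gamma+\frac{(1+\gamma)\kappa}2.$$
Combine this with (6), (12) and $t\le\ln(1+s)$:
$$\ln\Lambda_S\le j\big[(1+\gamma)^2(1+C\rho)\,h^*+C_\gamma\ln n\big],$$
where $C_\gamma$ depends only on $\gamma$.

Choose $\gamma$ and $\delta$ small in terms of $\varepsilon$. The right side is then eventually at most $j(h-2\ln n)$. Lemma 1(c) gives $\mathbb P(1\le|\mathbf S_h|\le\delta n)\to0$, and Step 1 completes the proof. □

### C.4 Proof of the theorems

Apply Theorem 1 with $\eta=1/n$. Then $h_-=(1-o(1))H$ and $h_+=(1+o(1))\ln M$.

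In item 1, $h^*\le(1-\varepsilon)H$. By Proposition 2(ii), $\mathbf S_{h_-}$ is empty w.h.p. The simulated table then coincides w.h.p. with a fresh table that is independent of $Y$.

In item 2, $h^*\ge(1+\varepsilon)\ln M$. By Proposition 2(i), $|\mathbf S_{h_+}|=(1-o(1))n$ w.h.p., and Theorem 1 extracts these objects.

In item 3, take $\gamma=\varepsilon/5$, so that $(1-\gamma)^2(1+\varepsilon)>1$. By (8) and symmetry, rule (3) keeps all but $o(n)$ training objects w.h.p. On the event where (9) holds, the conditional expected number of other objects kept is at most $M$ times the bound (9). This tends to zero.

The assertion of Theorem 3 about Corollary 2 follows from § D, which uses only the statements just proved. □

## D PROOFS OF COROLLARY 2 AND PROPOSITION 1

*Proof of Corollary 2.* A fresh input $u$ is absent from the training set with probability $1-o(1)$. In that case $\phi(u,0)$ and $\phi(u,1)$ are i.i.d. and independent of $(\Sigma_0,\psi)$. Symmetry and Jensen's inequality give item 1.

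The error in item 1 of Theorem 2 does not depend on $\psi$. Below the threshold, $(u,\phi,Y)$ is therefore asymptotically independent of the fair bit $\psi(u)$ in total variation. The Bayes error tends to $1/2$ and the conditional entropy tends to $\ln2$. This gives item 2.

For item 3, note that $\ln M=H+\ln2$. By Proposition 2(i) and Corollary 1, the student obtains $n/2$ i.i.d. labelled examples, up to total variation $o(1)$. A consistent concept from a class of VC dimension $o(n)$ then has expected error at most some $e_n\to0$. Giving its prediction probability $1-e_n$ makes the expected log-loss tend to zero. □

*Proof of Proposition 1.* We use the covering bound of Yang & Barron (1999). The parameter ball has a $\sqrt{k/N_1}$-net of size at most $(1+2r\sqrt{N_1/k})^k$. Compare $q_\theta^{N_1}$ with the uniform mixture of the product laws over the net. Together with data processing, this gives
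$$\mathcal I\le k+k\ln\big(1+2r\sqrt{N_1/k}\big).$$
Lemma 1(d) with $a=0$ and $b=h$ gives $J(h)\le\mathcal I/h$. □
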